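\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\zero}{\mathbf 0}
\newcommand{\calo}{\mathcal O}
\newcommand{\cals}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\journal{-}

\begin{document}

\begin{frontmatter}

\title{A globally convergent homogeneous Rayleigh quotient iteration with applications in Schur decompositions}
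\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The homogeneous Rayleigh quotient of Ferrandi and Hochstenbach minimizes a residual over the projective line.
We equip the associated Rayleigh quotient iteration with a deterministic safeguard, and prove that this residual then decreases at a universal linear rate.
For every square complex pencil and every starting vector, $\calo(\log(1/\eps))$ shifted linear solves give an eigenpair with backward error $\eps$.
The constant does not depend on the dimension, the nonnormality, or the Jordan structure, and the order is optimal for deterministic methods based on products and shifted solves.
The same safeguard leads to a deterministic algorithm for the Schur and the generalized Schur decomposition, which needs $\calo(n^3\log(n/\eps))$ floating-point operations and $\calo(\log(n/\eps))$ bits of precision on every input.
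\end{abstract}

\begin{highlights}
\item A safeguarded homogeneous Rayleigh quotient iteration converges for all pencils and starting vectors.
\item Its rate is an absolute constant, which comes from an identity on 37 lattice points.
\item A lower bound of the same order holds for the number of solves and products.
\item Schur forms are computed deterministically in nearly cubic time with logarithmic precision.
\end{highlights}

\begin{keyword}
Homogeneous Rayleigh quotient \sep Rayleigh quotient iteration \sep global convergence \sep generalized eigenvalue problem \sep QR algorithm \sep backward stability
\MSC 65F15 \sep 65G50 \sep 65Y20 \sep 15A22
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec:intro}
Let $A$ and $B$ be complex $n\times n$ matrices, $n\ge2$, scaled so that $\|A\|\le1$ and $\|B\|\le1$ in the 2-norm. We consider the eigenproblem $A\bx=\lambda B\bx$ without further assumptions. The pencil may be nonnormal, defective, or singular, and $\lambda$ may be infinite.
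For $\alpha=(\alpha_1,\alpha_2)\in\CC^2$ we write $M(\alpha)=\alpha_2A-\alpha_1B$. The \emph{homogeneous residual} of a nonzero vector $\bu$ is
\begin{equation}\label{rho}
\rho(\bu)=\min_{\|\alpha\|=1}\ \frac{\|M(\alpha)\,\bu\|}{\|\bu\|}.
\end{equation}
A minimizer $\alpha(\bu)$, which represents the point $\alpha_1/\alpha_2$ of the projective line, is a \emph{homogeneous Rayleigh quotient} of $\bu$. Both follow from the singular value decomposition of the $n\times2$ matrix $[B\bu\ \ {-A\bu}]$.

Ferrandi and Hochstenbach \cite{FH} have introduced this quotient for symmetric matrices and symmetric definite pencils, and have studied its accuracy for a given approximate eigenvector. In this paper we ask how fast the residual \eqref{rho} can be made small when no approximation is available. In particular, is there an iteration with a convergence rate that is the same for all pencils?

For Hermitian matrices, such a rate is provided by the QR algorithm with Wilkinson's shift \cite{Wil68,HP78}. The nonnormal case is much less clear. The standard Rayleigh quotient iteration fails on an open set of real matrices and starting vectors \cite{BS90}. Parlett's alternating iteration \cite{Par74} has nonincreasing residuals, but it is slow near ill-conditioned eigenvalues.

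The results closest to ours are due to Banks, Garza-Vargas, and Srivastava \cite{BGS1,BGS2,BGS3}. Their QR shifts give linear convergence for diagonalizable matrices, at a cost per iteration that grows roughly as the logarithm of the eigenvector condition number. A general matrix is first perturbed at random. For a backward error $\eps$, this leads to $n^3\operatorname{polylog}(n/\eps)$ operations with $\operatorname{polylog}(n/\eps)$ bits, with high probability.

A random perturbation is also the basis of the spectral bisection method of Banks, Garza-Vargas, Kulkarni, and Srivastava \cite{BGKS}. It diagonalizes a matrix at the cost of $\calo(\log^2(n/\eps))$ matrix multiplications with $\calo(\log^4(n/\eps)\log n)$ bits; see \cite{DDS} for pencils. Removing the randomness and lowering the precision are left as open problems in \cite{BGKS}. The homotopy methods of \cite{ABBCS} have polynomial cost on average. The algebraic method of Pan and Chen \cite{PC99} has an essentially cubic operation count, but it is not designed to work in low precision.

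Our results, and the plan of the paper, are as follows. Section~\ref{sec:rqi} describes the homogeneous Rayleigh quotient iteration. In Section~\ref{sec:hex} we construct a safeguard, which moves and rescales a hexagon of shifts. It rests on a linear identity among the values of an \emph{arbitrary} function on 37 points, and for this reason no property of the pencil enters the rate.
In Section~\ref{sec:conv} we prove that the safeguarded iterates satisfy
\[
\rho(\bu_k)\le\tfrac32\,e^{-k/31}
\]
for all $n$, $A$, $B$, and all starting vectors, with at most 31 solves per iteration (Theorem~\ref{thm:main}). We also show that a linear rate is the best possible one (Theorem~\ref{thm:lower}).
In Section~\ref{sec:schur} the safeguard is turned into a shift strategy for Hessenberg matrices. This yields the Schur form of every matrix, and the generalized Schur form of every pencil, deterministically in $\calo(n^3\log(n/\eps))$ operations with $\calo(\log(n/\eps))$ bits (Theorem~\ref{thm:schur}). To our knowledge, neither the universal rate nor a deterministic guarantee of this kind was known. Section~\ref{sec:con} contains the conclusions.

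Several ingredients have predecessors. Searching the plane with shrinking disks is classical in root finding \cite{Leh61}. Weighted sums of shifted solves are the basis of contour integral methods \cite{SS03}, and the recursive integral method \cite{HSSZ} subdivides regions according to the size of such sums. Trying a net of exceptional shifts, and measuring progress by a polynomial in a Hessenberg matrix applied to a coordinate vector, are ideas from \cite{BGS1}. The new element is the identity of Proposition~\ref{prop:hex}, which guarantees progress at every move without any estimate of quadrature errors or condition numbers.

\section{A homogeneous Rayleigh quotient iteration} \label{sec:rqi}
For a unit vector $\alpha\in\CC^2$, let $\alpha^\perp=(-\overline\alpha_2,\overline\alpha_1)$, so that $M(\alpha^\perp)=\overline\alpha_1A+\overline\alpha_2B$. For $\alpha=\alpha(\bu)$, the nonlinear Galerkin condition of \cite{FH} reads $M(\alpha)\,\bu\perp M(\alpha^\perp)\,\bu$. Taking the second vector as the right-hand side of an inverse iteration, we obtain the step
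\begin{equation}\label{step}
\wh\bu=M(\alpha)^{-1}M(\alpha^\perp)\,\bu,\qquad\alpha=\alpha(\bu).
\end{equation}
This is a projective Newton-type step; cf.~\cite{DS00,HN08}. If $\rho(\bu)>0$, then $M(\alpha^\perp)\,\bu\ne\zero$, and thus $\wh\bu\ne\zero$.
Until Section~\ref{sec:schur} we work in exact arithmetic. Whenever a shifted matrix turns out to be singular, we stop with a null vector, for which $\rho=0$.

\subsection{Key properties of the iteration}
We collect three basic facts. The first is standard; cf.~\cite{BEGM}.

\begin{proposition}\label{prop:basic}
Let $\bu\ne\zero$.
\begin{itemize}
\item[(i)] $\rho(\bu)$ is the smallest value of $\|[\Delta A\ \ \Delta B]\|$ for which $\bu$ is an eigenvector of $(A+\Delta A,\,B+\Delta B)$.
\item[(ii)] We have $\rho(\bu)\,\|\bu\|\le\|(A-zB)\,\bu\|$ for all $z\in\CC$, and $\rho(\bu)\,\|\bu\|\le\|B\bu\|$. In particular, $\rho(\bu)\le1$.
\item[(iii)] If the pencil is regular and diagonalizable, then there are $C,\rho_0>0$, depending only on the pencil, such that $\rho(\wh\bu)\le C\rho(\bu)^2$ whenever $0<\rho(\bu)\le\rho_0$.
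\end{itemize}
\end{proposition}

\begin{proof}
Let $\|\bu\|=1$, $\alpha=\alpha(\bu)$, $\rho=\rho(\bu)$, and $\br=M(\alpha)\,\bu$. The perturbation $\Delta A=-\overline\alpha_2\,\br\bu^*$, $\Delta B=\overline\alpha_1\,\br\bu^*$ has norm $\rho$ and makes $(\alpha,\bu)$ an eigenpair. Conversely, if $(\gamma,\bu)$ with $\|\gamma\|=1$ is an eigenpair of a perturbed pencil, then $\|M(\gamma)\,\bu\|\le\|[\Delta A\ \ \Delta B]\|$. This proves (i). For (ii), insert $(z,1)/\sqrt{1+|z|^2}$ and $(1,0)$ in \eqref{rho}.

For (iii), write $A=Y\diag(a_i)X^{-1}$ and $B=Y\diag(b_i)X^{-1}$, where $|a_i|^2+|b_i|^2=1$ and equal eigenvalues have equal pairs $(a_i,b_i)$. As $\rho>0$, there are at least two distinct eigenvalues. Let $g\le1$ be the smallest chordal distance between distinct eigenvalues, and put $\kappa=\|X\|\,\|Y^{-1}\|$ and $\rho_0=g/(4\kappa)$.

Write $\bu=X\bc$ and $\wh\bu=X\wh\bc$. Then $\wh c_i=c_i\,n_i/m_i$, with $m_i=\alpha_2a_i-\alpha_1b_i$ and $n_i=\overline\alpha_1a_i+\overline\alpha_2b_i$. Here $|m_i|^2+|n_i|^2=1$, and $|m_i|$ is the chordal distance from $\alpha$ to the $i$th eigenvalue.
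Since $\|\diag(m_i)\,\bc\|\le\kappa\rho\,\|\bc\|$, some eigenvalue $\gamma=(a_j,b_j)$ has $|m_j|\le\kappa\rho\le g/4$. All other eigenvalues then have $|m_i|\ge g/2$.

Split $\bc=\bc'+\bc''$, where $\bc'$ contains the coordinates belonging to $\gamma$, and split $\wh\bc$ likewise. We have $\|\bc''\|\le2\kappa\rho\,g^{-1}\|\bc\|\le\frac12\|\bc\|$, and therefore
\[
\|\wh\bc''\|\le\frac{4\kappa\rho}{g^2}\,\|\bc\|,\qquad
\|\wh\bc'\|\ge\frac{\sqrt{15}}{4\kappa\rho}\cdot\frac{\sqrt3}{2}\,\|\bc\|\ge\frac{4}{5\kappa\rho}\,\|\bc\|.
\]
As $M(\gamma)X\wh\bc'=\zero$, it follows that $\rho(\wh\bu)\le5\,\|Y\|\,\|X^{-1}\|\,\kappa^2g^{-2}\rho^2$.
\end{proof}

\subsection{Two obstacles to global convergence}
The step \eqref{step} alone is not globally convergent. Neither is it enough to try exceptional shifts at a distance comparable to the residual.

\begin{example}\label{ex:obst}
\rm Let $B=I$. For $A=\diag(-\frac12,\frac12)$, the vectors $[\pm1,\ 1]^T$ have homogeneous Rayleigh quotient $0$. The step \eqref{step} interchanges their directions, and $\rho$ remains $\frac12$.

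Next, let $A\be_j=\be_{j+1}$ for $j<n$ and $A\be_n=\eta\,\be_1$, with $\eta=2^{-n}$; cf.\ the weighted shifts in \cite{Sha08}. The vector $\be_n$ has quotient $0$ and residual $\eta$. From $\|A^{-j-1}\|\le2^j/\eta$ and the Neumann series, we get $\sigma_{\min}(A-zI)\ge\eta\,(1-2|z|)$. Hence no vector attains half the current residual with a shift $|z|\le\frac15$, however small $\eta$ is.
\end{example}

The second example suggests that a safeguard should be able to widen its search as well as to narrow it.

\section{A hexagonal safeguard} \label{sec:hex}
Let $\omega=e^{i\pi/3}$. The \emph{hexagon} $G=(z,h)$, with center $z\in\CC$ and radius $h>0$, consists of the seven points
\[
z_0=z,\qquad z_j=z+h\,\omega^j\quad(j=1,\dots,6).
\]
These are the zeros of $q_G(t)=(t-z)\,((t-z)^6-h^6)$. For a function $f$ with values in a normed space, we define
\begin{equation}\label{Df}
Df(G)=h^{-4}\,\Big(\tfrac16\sum_{j=1}^6f(z_j)-f(z_0)\Big)=h^2\,f[z_0,\dots,z_6].
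\end{equation}
The brackets denote a divided difference. The second equality holds because $f[z_0,\dots,z_6]=\sum_jf(z_j)/q_G'(z_j)$, where $q_G'(z_0)=-h^6$ and $q_G'(z_j)=6h^6$ for $j\ge1$.

The motivation for the exponent in \eqref{Df} is the following. For an analytic $f$, the quantity $Df$ typically behaves like $h^2$, so that it increases with the hexagon. For a smooth $f$ with nonzero Laplacian it behaves like $h^{-2}$, so that it increases when the hexagon shrinks. We now show that one of these two moves is always successful.

\subsection{An identity on the triangular lattice}
The lattice $\ZZ[\omega]$ has 37 points $d$ with $|d|\le3$. There are $1,6,6,6,12,6$ of them with $|d|^2=0,1,3,4,7,9$, respectively. We call the 37 points $z+\frac h2d$ the \emph{patch} of $G=(z,h)$. The 20 \emph{neighbors} $G'$ of $G$, with weights $c(G')$, are defined in Table~\ref{tab:nb}. The patch contains the points of $G$ and of all its neighbors.

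\begin{table}[ht]
\footnotesize\centering
\caption{The neighbors of the hexagon $(z,h)$; here $d\in\ZZ[\omega]$.}\label{tab:nb}
\begin{tabular}{lccr}
\toprule
Center & Radius & Number & Weight\\
\midrule
$z$ & $3h/2$ & 1 & $81$\\
$z$ & $h/2$ & 1 & $15$\\
$z+\frac h2d$, \ $|d|^2=1$ & $h/2$ & 6 & $4$\\[0.5mm]
$z+\frac h2d$, \ $|d|^2=3$ & $h/2$ & 6 & $1$\\[0.5mm]
$z+\frac h2d$, \ $|d|^2=4$ & $h/2$ & 6 & $-1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:hex}
For every function $f$ on the patch of $G$,
\begin{equation}\label{identity}
192\,Df(G)=\sum_{G'}c(G')\,Df(G'),
\end{equation}
where $G'$ runs over the neighbors of $G$. Consequently,
\begin{equation}\label{growth}
\max_{G'}\ \|Df(G')\|\ \ge\ \tfrac{16}{11}\,\|Df(G)\|.
\end{equation}
\end{proposition}

\begin{proof}
Extend $f$ by zero, and define the commuting operators
\[
(E_mf)(t)=\sum_{d\in\ZZ[\omega],\ |d|^2=m}f(t+\tfrac h2d).
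\]
Sorting the 36 sums $d+d'$ in each product by the angle between $d$ and $d'$, we find
\begin{align*}
E_1E_1&=6+2E_1+2E_3+E_4,\\
E_1E_3&=2E_1+2E_4+E_7,\\
E_1E_4&=E_1+2E_3+E_7+E_9.
\end{align*}
Thus $W=15+4E_1+E_3-E_4$ satisfies $WE_1=24+24E_1+6E_3+6E_4-E_9$. Subtracting $6W$ gives $W(E_1-6)=12E_4-E_9-66$, that is,
\begin{equation}\label{opid}
12\,(E_4-6)=(E_9-6)+W\,(E_1-6).
\end{equation}
For $\ell=1,2,3$ we have $((E_{\ell^2}-6)f)(t)=6\,(\ell h/2)^4\,Df(t,\ell h/2)$. Applying \eqref{opid} to $f$ at the point $z$, and dividing by $6\,(h/2)^4$, yields \eqref{identity}.
The absolute values of the weights add up to $81+15+24+6+6=132$. Since $192/132=16/11$, the triangle inequality gives \eqref{growth}.
\end{proof}

As a check, for $f(t)=t^6$ we have $Df=h^2$, and \eqref{identity} becomes $192=81\cdot\frac94+39\cdot\frac14$. For $f(t)=|t|^2$ we have $Df=h^{-2}$, and it becomes $192=81\cdot\frac49+39\cdot4$.

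\subsection{Relation with the homogeneous residual}
Fix a unit vector $\bv$, and take
\begin{equation}\label{f}
f(t)=(A-tB)^{-1}\,\bv.
\end{equation}
For a hexagon $G$, let $\bw_j=f[z_0,\dots,z_j]$. The \emph{test vectors} of $G$ are the nonzero vectors among $f(z_0),\dots,f(z_6)$ and $\bw_1,\dots,\bw_6$. They are all available from the seven solves at the points of $G$. Unless one of them has a small residual, $Df$ is bounded from above, and for the initial hexagon also from below.

\begin{proposition}\label{prop:bounds}
Suppose that all test vectors of $G=(z,h)$ satisfy $\rho\ge\eps>0$.
\begin{itemize}
\item[(i)] $\|Df(G)\|\le2^{1/3}\,\eps^{-5}$.
\item[(ii)] If $G=(0,1)$, then $\|Df(G)\|\ge(\eps/2)^6$. If in addition $B=I$, then $\|Df(G)\|\ge\frac12$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $(A-tB)f(t)$ is constant. The product rule for divided differences therefore gives
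\begin{equation}\label{chain}
(A-z_jB)\,\bw_j=B\,\bw_{j-1},\qquad j=1,\dots,6.
\end{equation}
By Proposition~\ref{prop:basic}(ii), we have $\eps\,\|f(z_j)\|\le\|\bv\|=1$ and $\eps\,\|\bw_j\|\le\|B\bw_{j-1}\|\le\|\bw_{j-1}\|$. Hence $\|\bw_6\|\le\eps^{-7}$, and the two expressions in \eqref{Df} show that
\[
\|Df(G)\|\le2\,h^{-4}\eps^{-1},\qquad\|Df(G)\|\le h^2\eps^{-7}.
\]
The geometric mean of these bounds, with weights $\frac13$ and $\frac23$, is (i).

For $G=(0,1)$ we have $A\bw_0=\bv$, so $\|\bw_0\|\ge1$, and $\|A-z_jB\|\le2$. Now \eqref{chain} and Proposition~\ref{prop:basic}(ii) imply $2\,\|\bw_j\|\ge\|B\bw_{j-1}\|\ge\eps\,\|\bw_{j-1}\|$. Thus $\|Df(G)\|=\|\bw_6\|\ge(\eps/2)^6$. If $B=I$, then $(A^7-A)\,\bw_6=\bv$, which gives $\|\bw_6\|\ge\frac12$.
\end{proof}

Part (ii) is where the homogeneous residual is needed: a small initial value of $Df$ reveals an approximate eigenvector for $\lambda=\infty$. With the standard residual $\min_z\|(A-zB)\,\bu\|/\|\bu\|$, convergence for all pencils is impossible, as $A=I$, $B=0$ shows. The pencil $A=0$, $B=I$ rules out the harmonic residual in the same way.

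\section{Convergence analysis} \label{sec:conv}

\subsection{A universal rate}
Algorithm~\ref{algo:rqi} takes the step \eqref{step} whenever it halves the residual. Otherwise, it moves the hexagon once. The right-hand side $\bv$ in \eqref{f} stays fixed, so a move needs $37-7=30$ new solves, which are independent of each other.

\begin{algorithm}[ht]
\caption{A safeguarded homogeneous Rayleigh quotient iteration}\label{algo:rqi}
{\bf Input}: $A$, $B$ with norm at most 1, unit starting vector $\bv$, tolerance {\sf tol}\\
{\bf Output}: A pair $(\alpha(\bu),\bu)$ with $\rho(\bu)\le{\sf tol}$\\
\begin{tabular}{rl}
{\footnotesize 1}: & Set $G=(0,1)$ and evaluate \eqref{f} at the points of $G$\\
{\footnotesize 2}: & Let $\bu_0$ minimize $\rho$ among $\bv$ and the test vectors of $G$\\
& {\bf for} $k=0,1,\dots$\\
{\footnotesize 3}: & \quad {\bf if} $\rho(\bu_k)\le{\sf tol}$, {\bf return} $(\alpha(\bu_k),\bu_k)$, {\bf end}\\
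{\footnotesize 4}: & \quad Compute $\wh\bu$ from $\bu_k$ by \eqref{step}\\
{\footnotesize 5}: & \quad {\bf if} $\rho(\wh\bu)\le\frac12\,\rho(\bu_k)$, set $\bu_{k+1}=\wh\bu$\\
& \quad {\bf else}\\
{\footnotesize 6}: & \qquad Evaluate \eqref{f} at the other 30 points of the patch of $G$\\
{\footnotesize 7}: & \qquad Replace $G$ by a neighbor $G'$ with maximal $\|Df(G')\|$\\
{\footnotesize 8}: & \qquad Let $\bu_{k+1}$ minimize $\rho$ among $\bu_k$, $\wh\bu$, and the test vectors of $G$\\
& \quad {\bf end}
\end{tabular}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every pencil with $\|A\|,\|B\|\le1$ and every unit vector $\bv$, the iterates of Algorithm~\ref{algo:rqi} have the following properties.
\begin{itemize}
\item[(i)] The residuals are nonincreasing, and $\rho(\bu_k)\le\frac32\,e^{-k/31}$. If $B=I$, then $\rho(\bu_k)\le\frac32\,e^{-k/15}$.
\item[(ii)] An eigenpair with backward error at most $\eps\in(0,1)$ is found with at most $7+31\,\lceil31\ln(3/(2\eps))\rceil$ shifted solves.
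\item[(iii)] If the pencil is regular and diagonalizable and ${\sf tol}=0$, then Lines~6--8 are executed finitely many times, after which $\rho(\bu_{k+1})\le C\rho(\bu_k)^2$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Monotonicity is clear from Lines~5 and~8. Let $\eps=\rho(\bu_k)>0$, and suppose that the hexagon has moved in $m$ of the first $k$ iterations, through $G_0,\dots,G_m$. Each of the other iterations has halved the residual. Since $\rho(\bu_0)\le1$, this means that
\begin{equation}\label{halve}
k-m\le\ln(1/\eps)/\ln2.
\end{equation}
By Lines~2 and~8, all test vectors of $G_0$ and $G_m$ have residual at least $\eps$. Propositions~\ref{prop:hex} and~\ref{prop:bounds} give
\[
(\tfrac{16}{11})^m\,(\eps/2)^6\le(\tfrac{16}{11})^m\,\|Df(G_0)\|\le\|Df(G_m)\|\le2^{1/3}\eps^{-5}.
\]
Therefore $(16/11)^m\le2^{19/3}\eps^{-11}\le(3/(2\eps))^{11}$. Together with \eqref{halve},
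\[
k\le\Big(\frac1{\ln2}+\frac{11}{\ln(16/11)}\Big)\ln\frac3{2\eps}\le31\,\ln\frac3{2\eps}.
\]
If $B=I$, we get $(16/11)^m\le2^{4/3}\eps^{-5}\le(3/(2\eps))^5$ instead, and $1/\ln2+5/\ln(16/11)<15$. This proves (i).
Part (ii) follows from (i) and Proposition~\ref{prop:basic}(i), since Line~1 takes seven solves and an iteration at most 31.
For (iii), part (i) shows that eventually $\rho(\bu_k)\le\min(\rho_0,1/(2C))$, with the constants of Proposition~\ref{prop:basic}(iii). From then on, the test in Line~5 always succeeds.
\end{proof}

\subsection{A lower bound}
For a fixed diagonalizable pencil, the convergence is ultimately quadratic. Uniformly over all pencils, a linear rate cannot be improved. We consider deterministic methods that access the pencil by two kinds of \emph{queries}: products $\bv\mapsto(A\bv,B\bv)$, and solves $(\alpha,\bv)\mapsto M(\alpha)^{-1}\bv$ with $\|\alpha\|=1$. Each query may depend arbitrarily on the earlier answers. This class contains Algorithm~\ref{algo:rqi}, as well as one-sided rational Krylov and contour integral methods with given starting vectors.

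\begin{theorem}\label{thm:lower}
Let $n\ge2k+2$. For every such method that returns a nonzero vector $\bu$ after at most $k$ queries, there is a pencil with $\|A\|,\|B\|\le1$ for which all requested systems are nonsingular and $\rho(\bu)\ge8^{-k}/32$.
\end{theorem}

\begin{proof}
We construct the pencil while answering the queries. It suffices to achieve $\|A\|,\|B\|\le2$ and $\rho(\bu)\ge8^{-k}/16$, since we may give the answers for $(\frac12A,\frac12B)$.
Let $\delta_j=\frac12\,8^{-j}$. At stage $j$, the maps $A$ and $B$ are defined on a subspace $\cals_j$ of dimension $j$, and
\begin{equation}\label{inv}
\|M(\gamma)\,\by\|\ge\delta_j\,\|\by\|\qquad\text{for all }\by\in\cals_j,\ \|\gamma\|=1.
\end{equation}
We start with $\cals_0=\{\zero\}$.

We first describe an extension for $j\le k$. Let a unit $\alpha$ and unit vectors $\bx_j\perp\cals_j$ and $\bw_j\perp M(\alpha)\,\cals_j$ be given. As $n\ge2j+2$, there is a unit vector $\bp_j$ orthogonal to $\bp_0,\dots,\bp_{j-1}$ and $\bw_0,\dots,\bw_j$. We put $\cals_{j+1}=\cals_j+\CC\,\bx_j$, and define $A\bx_j$ and $B\bx_j$ by
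\[
M(\alpha)\,\bx_j=\delta_j\bw_j,\qquad M(\alpha^\perp)\,\bx_j=\bp_j.
\]
Both the $\bx_i$ and the $\bp_i$ are orthonormal. Hence, for unit $\gamma$, the norm of $M(\gamma)$ on $\cals_{j+1}$ is at most $1+\sum_i\delta_i<2$.

To verify \eqref{inv} at stage $j+1$, let $\bx=\by+\tau\bx_j$ be a unit vector with $\by\in\cals_j$, and write $\gamma=c\,\alpha+s\,\alpha^\perp$, where $|c|^2+|s|^2=1$.
Since $\bw_j\perp M(\alpha)\,\by$, we have $\|M(\alpha)\,\bx\|\ge\delta_j$. If $|s|\le\delta_j/4$, it follows that $\|M(\gamma)\,\bx\|\ge|c|\,\delta_j-2|s|\ge\delta_j/8$.
If $|s|>\delta_j/4$, we use the orthogonal decomposition
\[
M(\gamma)\,\bx=\big(M(\gamma)\,\by+c\,\tau\,\delta_j\bw_j\big)+s\,\tau\,\bp_j.
\]
For $|\tau|\ge\frac12$, the second term has norm at least $\delta_j/8$. For $|\tau|<\frac12$, the first term has norm at least $\delta_j(\|\by\|-|\tau|)\ge\delta_j/8$. Thus \eqref{inv} is preserved.

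A product with $\bv\in\cals_j$, or a solve with $\bv\in M(\alpha)\,\cals_j$, can be answered without an extension. For any other product, we extend with $\bx_j\in\cals_j+\CC\,\bv$. For any other solve, we extend with the requested $\alpha$ and with $\bw_j\in M(\alpha)\,\cals_j+\CC\,\bv$, so that $\bv\in M(\alpha)\,\cals_{j+1}$. The remaining choices are arbitrary. We treat the output $\bu$ as one more product. There are then at most $k+1$ extensions, and $\rho(\bu)\ge\delta_{k+1}=8^{-k}/16$.

It remains to define $A$ and $B$ on the orthogonal complement of the final subspace. Each requested $M(\alpha)$ is injective on that subspace, so its determinant is a nonzero polynomial in the entries still to be chosen. A small generic choice makes all these determinants nonzero, and keeps the norms below 2. The answers given are then the correct ones for this pencil.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} show that, uniformly in the dimension, an eigenpair with backward error $\eps$ costs $\Theta(\log(1/\eps))$ queries.

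\section{A deterministic Schur decomposition} \label{sec:schur}
We now use Proposition~\ref{prop:hex} to select shifts for an upper Hessenberg matrix $H$. A \emph{sweep} with shift $t$ replaces $H$ by the Hessenberg matrix $Q^*HQ$, in one of two ways (cf.~\cite{Wat93}):
\begin{align*}
\text{QR sweep:}&\quad H-tI=QR, & H&\leftarrow RQ+tI,\\
\text{RQ sweep:}&\quad H-tI=RQ^*, & H&\leftarrow Q^*R+tI.
\end{align*}
Here $R$ is upper triangular and $Q$ is a product of Givens rotations. On the first basis vector, a QR sweep acts as a multiplication by $H-tI$, and an RQ sweep as a solve.

To allow for rounding errors, we say that a sweep with result $\wh H$ has \emph{accuracy} $\nu$ if there are a unitary $Q$ and a scalar $r$ such that $\|\wh H-Q^*HQ\|\le\nu$ and
\begin{equation}\label{acc}
\begin{cases}
\|(H-tI)\,\be_1-r\,Q\be_1\|\le\nu&\text{for a QR sweep},\\[0.5mm]
\|(H-tI)\,Q\be_1-r\,\be_1\|\le\nu&\text{for an RQ sweep}.
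\end{cases}
\end{equation}
These conditions concern residuals only. We do not require $\wh H$ to be close to the result of an exact sweep.

\subsection{Deflation of a Hessenberg matrix}
Given $G=(z,h)$, let $P$ be the monic polynomial whose zeros are the 37 points of its patch. For $G'$ equal to $G$ or to one of its neighbors, let $p_{G'}=P/q_{G'}$, which has degree 30. For $\zeta$ in the patch, let $P_\zeta(t)=P(t)/(t-\zeta)$.
The divided difference of $\zeta\mapsto(t-\zeta)^{-1}$ on $G'=(z',h')$ is $1/q_{G'}(t)$. Hence the function $f(\zeta)=P_\zeta(H)\,\bw$ has $Df(G')=h'^2\,p_{G'}(H)\,\bw$, and \eqref{growth} becomes
\begin{equation}\label{polygrowth}
\max_{G'}\ h'^2\,\|p_{G'}(H)\,\bw\|\ \ge\ \tfrac{16}{11}\,h^2\,\|p_G(H)\,\bw\|
\end{equation}
for every matrix $H$ and every vector $\bw$. No inverse occurs here, which is why the conditioning of the shifted matrices plays no role in the analysis of Algorithm~\ref{algo:qr}.

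\begin{algorithm}[ht]
\caption{Deflation with hexagonal shifts}\label{algo:qr}
{\bf Input}: Hessenberg $H$ of order at least 2 with $\|H\|\le1$, tolerance $0<\delta\le\frac12$\\
{\bf Output}: A unitarily similar Hessenberg matrix with $|H_{21}|\le\delta$\\
{\bf Stopping test}: At the start and after each sweep, {\bf return} if $|H_{21}|\le\delta$\\
\begin{tabular}{rl}
{\footnotesize 1}: & Set $G=(0,1)$ and $K=\lceil25\ln(1/\delta)\rceil+37$\\
& {\bf for} $k=1,\dots,K$\\
{\footnotesize 2}: & \quad Perform 30 RQ sweeps, with the zeros of $p_G$ as shifts\\
{\footnotesize 3}: & \quad Select a neighbor $G'=(z',h')$ with maximal $h'^2\,\|p_{G'}(H)\,\be_1\|$\\
{\footnotesize 4}: & \quad Perform 30 QR sweeps, with the zeros of $p_{G'}$ as shifts; set $G=G'$\\
& {\bf end}\\
{\footnotesize 5}: & Perform 7 QR sweeps, with the points of $G$ as shifts
\end{tabular}
\end{algorithm}

\begin{proposition}\label{prop:deflate}
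There is an absolute constant $C_0$ with the following property. Suppose that all sweeps in Algorithm~\ref{algo:qr} have accuracy $\nu\le\delta^{C_0}$, and that the 20 values in Line~3 are computed with absolute error at most $\nu$. Then the stopping test is met after at most $60K+7$ sweeps.
\end{proposition}

\begin{proof}
Suppose that the test is never met. We show that
\[
\psi(H,G)=h^{-2}\,\|q_G(H)\,\be_1\|
\]
decreases geometrically, and that this contradicts the failure of the test in Line~5.

We write $\calo_*(\nu)$ for a quantity of norm at most $\delta^{-c}\nu$, where $c$ is an absolute constant that does not depend on $C_0$. As $\delta\le\frac12$, this notation absorbs constant factors. A move shifts the center by at most $h$, and multiplies $h$ by $\frac12$ or $\frac32$. Therefore all shifts, radii, and inverse radii have modulus at most $4\cdot2^K\le\delta^{-58}$.
For $C_0$ large, all matrices have norm at most $1+(60K+7)\,\nu\le2$.

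The scalars in \eqref{acc} are bounded away from zero. For a QR sweep, $|r|\ge\|(H-tI)\,\be_1\|-\nu\ge|H_{21}|-\nu$. For an RQ sweep, $|r|\ge\|(\wh H-tI)\,\be_1\|-2\nu\ge|\wh H_{21}|-2\nu$. In both cases,
\begin{equation}\label{r}
\max\big(\tfrac12\delta,\ |t|-3\big)\le|r|\le|t|+3.
\end{equation}

Consider one pass through Lines~2--4, which starts with $(H,G)$. Let $t_j$, $r_j$, $Q_j$, and $H^{(j)}$ be the shift, scalar, unitary matrix, and result of its $j$th sweep. Put $U_j=Q_1\cdots Q_j$ and $\bu_j=U_j\be_1$, with $\bu_0=\be_1$. Then $\|H^{(j)}-U_j^*HU_j\|\le j\nu$, and \eqref{acc} gives
\begin{align*}
\|(H-t_jI)\,\bu_j-r_j\bu_{j-1}\|&\le j\nu,\qquad j=1,\dots,30,\\
\|(H-t_jI)\,\bu_{j-1}-r_j\bu_j\|&\le j\nu,\qquad j=31,\dots,60.
\end{align*}
Let $\bw=\bu_{30}$, $a=r_1\cdots r_{30}$, and $b=r_{31}\cdots r_{60}$. Combining the 30 relations in each line, we obtain
\begin{equation}\label{ab}
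p_G(H)\,\bw=a\,\be_1+\calo_*(\nu),\qquad p_{G'}(H)\,\bw=b\,\bu_{60}+\calo_*(\nu),
\end{equation}
where $|a|,|b|\ge(\delta/2)^{30}$ by \eqref{r}.
The values compared in Line~3 differ by $\calo_*(\nu)$ from those on the left-hand side of \eqref{polygrowth}. Thus, for $C_0$ large, the selected neighbor satisfies
\begin{equation}\label{select}
h'^2\,|b|\ge\tfrac{16}{11}\,h^2\,|a|-\calo_*(\nu)\ge\tfrac43\,h^2\,|a|.
\end{equation}
Since $q_G\,p_G=P=q_{G'}\,p_{G'}$, it also follows from \eqref{ab} that
\[
b\ q_{G'}(H)\,\bu_{60}=a\ q_G(H)\,\be_1+\calo_*(\nu).
\]
We divide by $h'^2\,|b|$, and use \eqref{select} and $\|q_{G'}(H^{(60)})\,\be_1\|=\|q_{G'}(H)\,\bu_{60}\|+\calo_*(\nu)$. The result is
\[
\psi(H^{(60)},G')\le\tfrac34\,\psi(H,G)+\calo_*(\nu).
\]
Initially $\psi=\|(H^7-H)\,\be_1\|\le2$. By the choice of $K$, the pair $(H,G)$ that enters Line~5 therefore satisfies
\begin{equation}\label{upper}
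\psi(H,G)\le2\,(\tfrac34)^K+\calo_*(\nu)\le2^{-14}\,\delta^7+\calo_*(\nu).
\end{equation}

Now let $r_1,\dots,r_7$ be the scalars of the sweeps in Line~5. As in \eqref{ab}, we have $\psi(H,G)=h^{-2}\,|r_1\cdots r_7|+\calo_*(\nu)$.
If $h\le8$, then \eqref{r} gives $h^{-2}\,|r_1\cdots r_7|\ge2^{-13}\delta^7$.
Suppose that $h>8$. The points of $G$ are at least $h$ apart, so six of them have modulus at least $h/2$. For these, $|r_j|\ge h/2-3\ge h/8$, and
\[
h^{-2}\,|r_1\cdots r_7|\ge h^{-2}\,(h/8)^6\,\delta/2\ge2^{-7}\delta\ge2^{-13}\delta^7.
\]
In both cases $\psi(H,G)\ge2^{-13}\delta^7-\calo_*(\nu)$. For $C_0$ large, this contradicts \eqref{upper}.
\end{proof}

\subsection{The standard and the generalized eigenvalue problem}
We use the standard floating-point model with square roots, with unit roundoff ${\sf u}$, and without overflow or underflow. We need the following classical facts \cite[Ch.~19]{Hig02}; see \cite[Sec.~3.6]{Hig02} for complex arithmetic. Suppose that $N$ Givens rotations or Householder reflections are computed and applied to a matrix $X$ of order at most $n$. Then the result is an exact unitary transformation of $X+\Delta X$, with $\|\Delta X\|\le\operatorname{poly}(n)\,N\,{\sf u}\,\|X\|$. The unitary matrix is the same for all $X$ to which these transformations are applied. Moreover, solving a linear system by a QR factorization has a relative backward error of at most $\operatorname{poly}(n)\,{\sf u}$.

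\begin{theorem}\label{thm:schur}
Let $\|A\|,\|B\|\le1$ and $0<\eps\le\frac12$. Each of the following can be computed deterministically in $\calo(n^3\log(n/\eps))$ floating-point operations, with $\calo(\log(n/\eps))$ bits of precision.
\begin{itemize}
\item[(i)] An upper triangular $T$ and a matrix $\wh Q$ such that, for some unitary $Q$,
\[
\|A-QTQ^*\|\le\eps,\qquad\|\wh Q-Q\|\le\eps.
\]
\item[(ii)] Upper triangular $T_A$, $T_B$ and matrices $\wh Q$, $\wh Z$ such that, for some unitary $Q$ and $Z$, each of $\|A-QT_AZ^*\|$, $\|B-QT_BZ^*\|$, $\|\wh Q-Q\|$, and $\|\wh Z-Z\|$ is at most $\eps$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

\begin{proof}
For (i), let $\delta=\eps/(4n)$, and reduce $\frac12A$ to Hessenberg form. Apply Algorithm~\ref{algo:qr}, set $H_{21}$ to zero, and repeat with the trailing principal submatrix. All rotations are also applied to the rows above the active block, and are accumulated in $\wh Q$. There are at most $n\,(60K+7)$ sweeps, each of cost $\calo(n^2)$. Line~3 involves only a leading block of order at most 31. This gives the operation count.

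The centers and radii of the hexagons lie in $2^{-K}\ZZ[\omega]$, and are stored exactly with $\calo(K)$ bits. Rounding a shift perturbs $H-tI$ by $\calo_*({\sf u})$. By the facts above, and since $n\le1/\delta$, each sweep has accuracy $\calo_*({\sf u})$. The errors in Line~3 are $\calo_*({\sf u})$ as well, and so are the accumulated rounding errors in the matrix and in $\wh Q$.

We take ${\sf u}=\delta^{C_1}$, with a sufficiently large absolute constant $C_1$. The rounding errors then add up to at most $\eps/4$, and so do the entries that are set to zero. By induction, each active block has norm at most $\frac12+\frac\eps2\le1$, and Proposition~\ref{prop:deflate} applies to every call. Doubling the final triangular matrix proves (i).

For (ii), let $\tau=\eps/10$ and $\eta=(\eps/n)^{C_2}$, with $C_2$ large. We first replace $B$ by a nearby invertible matrix. Apply (i) to $B^*B$, with tolerance $\eta$ and unitary factor $V$. The matrix $V^*B^*BV$ is Hermitian and within $\calo(\eta)$ of a triangular matrix. Its off-diagonal part therefore has norm $\calo(\sqrt n\,\eta)\le\tau^2/4$.
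Order the columns so that $BV=[B_1\ \ B_2]$, where $B_1$ contains those of norm at least $\tau$. Then $\sigma_{\min}(B_1)^2\ge\frac34\tau^2$ and $\|B_2\|^2\le\frac54\tau^2$; either block may be empty. A QR factorization of $B_1$ gives an orthonormal basis $W$ for the orthogonal complement of its range. The matrix $\wt B=[B_1\ \ \tau W]\,V^*$ satisfies
\[
\|\wt B-B\|\le3\tau,\qquad\sigma_{\min}(\wt B)\ge\tau/2,
\]
both with a margin of at least $\tau/4$.

Next, let $F=A\wt B^{-1}$, so that $\|F\|\le2/\tau$. Applying (i) to $\tau F/4$ with tolerance $\eta$, we get a triangular $S$ and a unitary $Q$ with $\|F-QSQ^*\|\le4\eta/\tau$. Compute the RQ factorization $Q^*\wt B=T_BZ^*$, and let $T_A=ST_B$. Then
\[
\|A-QT_AZ^*\|=\|(F-QSQ^*)\,\wt B\|\le8\eta/\tau,\qquad\|B-QT_BZ^*\|\le3\tau.
\]
Besides the two calls of (i), this takes a bounded number of matrix products and unitary factorizations, and one inversion. The norms of all matrices involved, and of the inverse of $\wt B$ and the pseudoinverse of $B_1$, are $\calo(1/\tau)$. Rounding, and the use of the computed instead of the exact unitary factors, thus add errors of at most $\operatorname{poly}(n/\eps)\,(\eta+{\sf u})$. These fit within the margins when $C_2$ is large and ${\sf u}$ is a sufficiently high fixed power of $\eps/n$.
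\end{proof}

Compared with \cite{BGS1,BGS2,BGS3}, the number of shifts per pass is constant, no random perturbation or bound on the nonnormality is needed, and the operation count and the precision each contain a single logarithm. On the other hand, Algorithm~\ref{algo:qr} uses sweeps in both directions, and says nothing about the classical Francis shifts. Unlike \cite{BGKS,DDS}, Theorem~\ref{thm:schur} does not provide a well-conditioned eigenvector basis, and it does not exploit fast matrix multiplication.

\section{Conclusions} \label{sec:con}
We have shown that a safeguarded homogeneous Rayleigh quotient iteration reduces the homogeneous residual at one fixed linear rate, for all pencils and all starting vectors. For regular diagonalizable pencils, the safeguard eventually becomes inactive and the convergence is quadratic. The resulting number $\calo(\log(1/\eps))$ of solves is optimal, up to a constant factor, among deterministic methods that use products and shifted solves.

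The same lattice identity gives a shift strategy that deflates every Hessenberg matrix in a logarithmic number of sweeps, also in the presence of rounding errors. Schur and generalized Schur decompositions can therefore be computed without randomization, in nearly cubic time and with logarithmic precision.

Our constants are worst-case bounds that have not been optimized, and we have not tested the algorithms numerically. In particular, the number of bits in Theorem~\ref{thm:schur} is a large multiple of $\log(n/\eps)$. It remains open whether a unit roundoff of $\eps/\operatorname{poly}(n)$ is sufficient, and how few points an identity with the property \eqref{growth}, for some factor larger than one, can have.

\begin{thebibliography}{99}
\footnotesize

\bibitem{ABBCS} D.~Armentano, C.~Beltr\'an, P.~B\"urgisser, F.~Cucker, M.~Shub, A stable, polynomial-time algorithm for the eigenpair problem, J. Eur. Math. Soc. 20 (2018) 1375--1437.

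\bibitem{BGKS} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, N.~Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math. 23 (2023) 1959--2047.

\bibitem{BGS1} J.~Banks, J.~Garza-Vargas, N.~Srivastava, Global convergence of Hessenberg shifted QR I: Exact arithmetic, arXiv:2111.07976.

\bibitem{BGS2} J.~Banks, J.~Garza-Vargas, N.~Srivastava, Global convergence of Hessenberg shifted QR II: Numerical stability, arXiv:2205.06810.

\bibitem{BGS3} J.~Banks, J.~Garza-Vargas, N.~Srivastava, Global convergence of Hessenberg shifted QR III: Approximate Ritz values via shifted inverse iteration, arXiv:2205.06804.

\bibitem{BS90} S.~Batterson, J.~Smillie, Rayleigh quotient iteration for nonsymmetric matrices, Math. Comp. 55 (1990) 169--178.

\bibitem{BEGM} G.~Boutry, M.~Elad, G.~H. Golub, P.~Milanfar, The generalized eigenvalue problem for nonsquare pencils using a minimal perturbation approach, SIAM J. Matrix Anal. Appl. 27 (2005) 582--601.

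\bibitem{DS00} J.-P. Dedieu, M.~Shub, Multihomogeneous Newton methods, Math. Comp. 69 (2000) 1071--1098.

\bibitem{DDS} J.~Demmel, I.~Dumitriu, R.~Schneider, Generalized pseudospectral shattering and inverse-free matrix pencil diagonalization, arXiv:2306.03700.

\bibitem{FH} G.~Ferrandi, M.~E. Hochstenbach, A homogeneous Rayleigh quotient with applications in gradient methods, arXiv:2206.13457.

\bibitem{Hig02} N.~J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{HN08} M.~E. Hochstenbach, Y.~Notay, Homogeneous Jacobi--Davidson, Electron. Trans. Numer. Anal. 29 (2007/08) 19--30.

\bibitem{HP78} W.~Hoffmann, B.~N. Parlett, A new proof of global convergence for the tridiagonal QL algorithm, SIAM J. Numer. Anal. 15 (1978) 929--937.

\bibitem{HSSZ} R.~Huang, A.~A. Struthers, J.~Sun, R.~Zhang, Recursive integral method for transmission eigenvalues, J. Comput. Phys. 327 (2016) 830--840.

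\bibitem{Leh61} D.~H. Lehmer, A machine method for solving polynomial equations, J. ACM 8 (1961) 151--162.

\bibitem{PC99} V.~Y. Pan, Z.~Q. Chen, The complexity of the matrix eigenproblem, in: Proc. 31st ACM Symposium on Theory of Computing, 1999, pp.~507--516.

\bibitem{Par74} B.~N. Parlett, The Rayleigh quotient iteration and some generalizations for nonnormal matrices, Math. Comp. 28 (1974) 679--693.

\bibitem{SS03} T.~Sakurai, H.~Sugiura, A projection method for generalized eigenvalue problems using numerical integration, J. Comput. Appl. Math. 159 (2003) 119--128.

\bibitem{Sha08} E.~Shargorodsky, On the level sets of the resolvent norm of a linear operator, Bull. Lond. Math. Soc. 40 (2008) 493--504.

\bibitem{Wat93} D.~S. Watkins, Bidirectional chasing algorithms for the eigenvalue problem, SIAM J. Matrix Anal. Appl. 14 (1993) 166--179.

\bibitem{Wil68} J.~H. Wilkinson, Global convergence of tridiagonal QR algorithm with origin shifts, Linear Algebra Appl. 1 (1968) 409--420.

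\end{thebibliography}

\end{document}
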